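# The Number of Pareto-Optimal Delay Bounds for Delay Coobservability of Discrete-Event Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—Delay coobservability of a networked discrete-event system (DES) is usually verified for one given vector of delay bounds. A designer, however, can trade the delay of one channel against that of another. In this paper, we determine how many Pareto-optimal trade-offs there can be. For $n\ge2$ local supervisors and a specification with $m$ states, there are at most $n!\,m^{n(n-1)/2}$ maximal tolerable delay vectors. This order in $m$ is attained in every fixed architecture in which all supervisors control a common event and observe pairwise distinct proper subsets of the other events, each of size at least two. For any fixed architecture with $n\ge4$, we list the maximal vectors in time $O(m^{n(n-1)/2})$. In the architectures just described, the Strong Exponential Time Hypothesis implies that this exponent is optimal even for deciding whether a given total delay can be tolerated within given channel ranges. In addition, we show that the number of maximal vectors for delay $K$-codiagnosability of an $m$-state plant is $O(m^{n(n+1)/2-1})$, uniformly in $K$. This order is attained, for suitable $K$, with one unobservable fault and any pairwise incomparable observable sets of size at least two.

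**Index Terms**—DESs, delay coobservability, delay allocation, Pareto optimality, delay $K$-codiagnosability.

## I. Introduction

Partial observation is a basic obstacle in the supervisory control of DESs. Observability [1] describes when one supervisor sees enough to enforce a specification, and coobservability [2] does the same for a group of local supervisors. Coobservability can be verified in polynomial time for a fixed number of supervisors [3]. The problem is PSPACE-complete when that number is part of the input [4].

When the supervisors are connected to the plant by a network, their observations arrive late [5], [6]. The relevant condition is then delay coobservability [7]. It depends on a vector $N=(N_1,\dots,N_n)$, where $N_i$ bounds the delay of supervisor $i$. One well-informed supervisor is enough to disable an event, so a fast channel can compensate for a slow one. Hence there is in general no largest tolerable vector.

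The verification of delay coobservability was first studied by Xu, Shu, and Lin [8]. Hou, Li, Ji, Wang, and Weng [9] reduced the dependence on the delays from exponential to polynomial. For a fixed architecture and an $m$-state specification, their test takes time $O(m^{n+1}(1+\max_iN_i)^2)$. Both works regard $N$ as given.

In this paper, we regard $N$ as a design variable and ask: *how many Pareto-optimal delay vectors can a system have, and how hard is it to choose one?* We obtain three results.

1. There are at most $n!\,m^{\binom n2}$ maximal tolerable vectors, and at most as many minimal intolerable ones. Both bounds have the right order in $m$ for every fixed architecture with a commonly controlled event and distinct, nondegenerate observable sets (Assumption 1).
2. For a fixed architecture with $n\ge4$, all these vectors can be listed in time $O(m^{\binom n2})$.
3. Under Assumption 1 and the Strong Exponential Time Hypothesis (SETH), the total delay cannot be maximized over given channel ranges in time $O(m^{\binom n2-\epsilon})$, for any $n\ge3$ and $\epsilon>0$.

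Thus the exponent for testing delays is linear in $n$, whereas the exponent for choosing them is quadratic.

We also consider delay $K$-codiagnosability, introduced in [9]. There the number of optimal vectors has exponent at most $\binom{n+1}2-1$, whatever $K$ is. This exponent is attained for pairwise incomparable observable sets (Assumption 2).

Section II fixes the notation. Section III counts the optimal delay vectors, and Section IV studies the cost of computing them. Section V gives a small application. Section VI treats fault diagnosis, and Section VII concludes.

## II. Preliminaries

### A. Preliminaries

The plant is a deterministic finite automaton $G$ with state set $Q$, event set $\Sigma$, and one initial state $q_0$. Its generated language is $\mathcal L(G)$. An automaton *reads* a string if the string belongs to its generated language. The specification is a sub-automaton $H\sqsubseteq G$ with state set $Q_H$ and transition function $\delta_H$. We put $m=|Q_H|$ and $\delta_H(s)=\delta_H(q_0,s)$.

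For a string $s$, let $s_{-d}$ be its prefix of length $\max\{0,|s|-d\}$, and let $s^{[d]}$ be its prefix of length $d$. Intervals $[a,b]$ consist of integers. Vectors are compared entrywise, $\vee$ and $\wedge$ are the entrywise maximum and minimum, and $\mathbf e_i$ is the $i$th unit vector. The $j$th smallest entry of $N$ is $N_{(j)}$, and $N_{(0)}=0$.

The supervisors are indexed by $I=\{1,\dots,n\}$, where $n\ge2$. Supervisor $i$ observes $\Sigma_{o,i}$ through the natural projection $P_i$ and controls $\Sigma_{c,i}$. Let $\Sigma_c=\bigcup_i\Sigma_{c,i}$ and $I^c(\sigma)=\{i:\sigma\in\Sigma_{c,i}\}$. These event sets, together with $\Sigma$, form the *architecture*. Constants in $O(\cdot)$ may depend on the architecture. Running times refer to a random-access machine with logarithmic word size.

### B. Decentralized networked supervisory control

With delay bound $N_i$, the observation of supervisor $i$ after $s$ is some element of
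$$\Theta_i^{N_i}(s)=\{P_i(s_{-d}):d\in[0,N_i]\}.$$

**Definition 1** ([7]). $\mathcal L(H)$ is *delay coobservable* w.r.t. $N\in\mathbb N^n$ and $\mathcal L(G)$ if the following holds. Whenever $s\in\mathcal L(H)$, $\sigma\in\Sigma_c$, and $s\sigma\in\mathcal L(G)\setminus\mathcal L(H)$, there is $i\in I^c(\sigma)$ such that $\Theta_i^{N_i}(s)\cap\Theta_i^{N_i}(u)=\emptyset$ for all $u$ with $u\sigma\in\mathcal L(H)$.

If control delays are also present, $N_i$ is the sum of the observation and control delay bounds of supervisor $i$ [7], [9].

**Definition 2.** A vector $N\in\mathbb N^n$ is *tolerable* if Definition 1 holds for it, and *intolerable* otherwise. A vector in $(\mathbb N\cup\{\infty\})^n$ is tolerable if all finite vectors below it are. A *maximal vector* is a maximal tolerable element of $(\mathbb N\cup\{\infty\})^n$. A *critical vector* is a minimal intolerable element of $\mathbb N^n$.

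Decreasing a vector preserves tolerability. Every intolerable vector lies above a critical one. Every tolerable vector lies below a maximal one, obtained by raising its entries one at a time as far as possible.

For $\sigma\in\Sigma_c$, let $B_\sigma$ be the set of states of $H$ at which $\sigma$ is defined in $G$ but not in $H$. For $i\in I^c(\sigma)$, let $\rho_i(q)$ be the length of a shortest $v$ such that $\delta_H(q,v\sigma)$ is defined, or $\infty$ if there is none. For $i\notin I^c(\sigma)$, let $\rho_i(q)=0$. The dependence of $\rho_i$ on $\sigma$ is suppressed. Since a shortest path repeats no state,
$$\rho_i(\delta_H(u))<\infty\ \Rightarrow\ \rho_i(\delta_H(u'))\le m-1\ \text{ for every prefix }u'\text{ of }u.\tag{1}$$

The next lemma restates [9, Theorem 1].

**Lemma 1.** *$N\in\mathbb N^n$ is intolerable iff there are $\sigma\in\Sigma_c$, strings $s,s_1,\dots,s_n\in\mathcal L(H)$, and integers $d_i\in[0,|s|]$ such that $\delta_H(s)\in B_\sigma$ and, for all $i\in I$,*
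$$P_i(s_i)=P_i(s_{-d_i}),\qquad d_i\le N_i,\qquad\rho_i(\delta_H(s_i))\le N_i.\tag{2}$$

*Proof.* For $i\notin I^c(\sigma)$, (2) holds with $s_i=s$ and $d_i=0$. For $i\in I^c(\sigma)$, it says that $P_i(s_i)\in\Theta_i^{N_i}(s)$ and that $s_i=u_{-d}$ for some $d\le N_i$ and some $u$ with $u\sigma\in\mathcal L(H)$. Such an $s_i$ exists exactly when supervisor $i$ fails the requirement of Definition 1. ∎

We call these data a *witness* for $N$.

For $J\subseteq I$, let $M_J$ be the usual product graph [3] on $Q_H\times Q_H^J$. It has two types of edges.

- On an edge of length 1, the first component executes an event, and so does each component $i\in J$ that observes this event.
- On an edge of length 0, one component $i\in J$ executes an event outside $\Sigma_{o,i}$.

Two vertices are joined by a path of length $d$ iff their components are joined in $H$ by strings $v,(v_i)_{i\in J}$ with $|v|=d$ and $P_i(v_i)=P_i(v)$. A vertex is *reachable* if it can be reached from $(q_0,\dots,q_0)$.

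## III. Number of Optimal Delay Vectors

In this section, we bound the entries of the optimal vectors, deduce a bound on their number, and show that both bounds are tight.

### A. The upper bound

A supervisor whose delay is at least the length of the executed string may have seen nothing. Hence we may ignore the slow supervisors when shortening a witness.

**Lemma 2.** *Let $N\in\mathbb N^n$ be intolerable, let $J\subsetneq I$, and let $\mu=\max_{i\in J}N_i$, with $\mu=0$ if $J=\emptyset$. Then $N$ remains intolerable when all entries outside $J$ are replaced by $\mu+m^{|J|+1}-1$.*

*Proof.* Take a witness and write $s=uv$ with $u=s_{-\mu}$. For $i\in J$ we have $d_i\le|v|$. Thus $s_i=u_iv_i$ with $P_i(u_i)=P_i(u)$ and $P_i(v_i)=P_i(v_{-d_i})$.

The vertex $(\delta_H(u),(\delta_H(u_i))_{i\in J})$ is reachable in $M_J$. A simple path to it gives strings $u',u_i'$ that reach the same states, with $P_i(u_i')=P_i(u')$ and $|u'|\le m^{|J|+1}-1$. Replace $s$ by $u'v$ and, for $i\in J$, replace $s_i$ by $u_i'v_i$. For $i\notin J$, take $s_i=\varepsilon$ and $d_i=|u'v|$. By (1), $\rho_i(q_0)\le m-1$. Hence this is a witness for the new vector. ∎

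**Theorem 1.** *Let $L_j=m+m^2+\dots+m^j$. If $N$ is critical or maximal and $N_{(j)}$ is finite, then $N_{(j)}<L_j$. There are at most $n!\,m^{\binom n2}$ critical vectors and at most $n!\,m^{\binom n2}$ maximal vectors.*

*Proof.* Sort the entries of $N$. Let $J$ index the first $j-1$ entries, and let $i$ index the $j$th. If $N$ is critical, Lemma 2 and minimality give
$$N_{(j)}-N_{(j-1)}\le m^j-1.$$

Suppose that $N$ is maximal and $N_i$ is finite. Then some finite vector below $N+\mathbf e_i$ is intolerable, and we may raise it to agree with $N$ on $J$. The vector that Lemma 2 produces from it cannot lie below $N$. Therefore,
$$N_{(j)}-N_{(j-1)}\le m^j-2.$$

Summing proves the first assertion. In both cases, $N_{(j)}$ has at most $m^j$ possible values once $N_{(j-1)}$ is known, counting $\infty$ in the maximal case. The sorting permutation and the first $n-1$ sorted entries can thus be chosen in at most $n!\,m\cdot m^2\cdots m^{n-1}$ ways. They determine $N$, because two vectors that agree in $n-1$ positions are comparable. ∎

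### B. A distributed counter

We use the following assumption for the lower bounds. It holds, for instance, in the traffic example of [9].

**Assumption 1.** There is $\sigma\in\Sigma$ with $I^c(\sigma)=I$ such that the sets $O_i=\Sigma_{o,i}\setminus\{\sigma\}$ are pairwise distinct proper subsets of $\Sigma'=\Sigma\setminus\{\sigma\}$, each with at least two elements.

The idea is as follows. A string after which $\sigma$ is illegal runs through phases $n,n-1,\dots,1$. Phase $j$ counts to $p^j$. One digit is held by the plant, and one by each of the supervisors $1,\dots,j-1$, which are still confused. At any point of the count, the string may reveal itself to supervisor $j$, after which counting becomes faster. Revealing early thus helps supervisor $j$, but leaves less time to supervisors $j+1,\dots,n$. These choices are independent across phases.

We first work over the auxiliary alphabet
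$$\Lambda=\{\tau,\#,c_0,\dots,c_n,k_1,\dots,k_n\}.$$
Fix $p\ge2$ and positive integers $a_j,b_j$ that depend only on $n$ and $j$. A *filter* is a family $S$ of sets $S_{j,i}\subseteq[0,p-1]$, $0\le i<j\le n$.

For $i\in[0,n]$, the automaton $Z_i$ has states $[0,p-1]$, initial state $0$, and exactly the following transitions:

- $\tau$ and every $c_l$ with $l<i$ are self-loops at every state;
- $c_i$ leads from $z$ to $z+1$, for $z<p-1$;
- every $c_l$ with $l>i$ leads from $p-1$ to $0$;
- every $k_j$ with $j>i$ is a self-loop at the states in $S_{j,i}$.

In particular, $Z_i$ cannot read $k_j$ if $j\le i$.

A *phase $j$* is a sequence of *ticks*, with one letter $k_j$ inserted immediately before one of them. A tick has the form $\tau^{a_j-1}c_l$ if it precedes $k_j$, and $\tau^{b_j-1}c_l$ otherwise. The last tick has $l=j$, and all others have $l<j$. A *schedule* is a string $W_n\cdots W_1$ in which each $W_j$ is a phase $j$. The schedules form a regular language that is independent of $p$ and $S$.

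For $j<n$, phase $j+1$ ends with $c_{j+1}$. So any of $Z_0,\dots,Z_j$ that reads a schedule up to the start of phase $j$ is then in state $0$.

The filter *admits* a vector $y=(y_1,\dots,y_n)$ if, for each $j$, we can write $y_j=\sum_{i<j}y_{j,i}p^i$ with digits $y_{j,i}\in S_{j,i}$.

**Claim 1.** *Let $Z_0,\dots,Z_{j-1}$ start a phase $j$ in state $0$. As long as all of them read it, its $r$th tick contains $c_j$ iff $r=p^j$. The phases that all of them read completely are as follows. For each $y_j\in[0,p^j-1]$ with digits in the sets $S_{j,i}$, there is exactly one, denoted by $W_j(y_j)$. It has $p^j$ ticks, of which $y_j$ precede $k_j$.*

Claim 1 is proven in Appendix A. For an admitted $y$, put $W(y)=W_n(y_n)\cdots W_1(y_1)$. Then $Z_0$ reads all of $W(y)$. For $i\ge1$, the longest prefix that $Z_i$ reads is the one before $k_i$. Moreover,
$$|W_j(y_j)|=1+a_jy_j+b_j(p^j-y_j).\tag{3}$$

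We next translate $\Lambda$ into the given events. Number the supervisors so that $|O_1|\le\dots\le|O_n|$. Then $O_i\subseteq O_l$ implies $l\ge i$. Let $U$ list each event of $\Sigma'$ once, and let $\bar U$ be its reverse. Choose a morphism $h$ that maps the letters of $\Lambda$ to distinct strings in $\{U,\bar U\}^*$ of a common length $\lambda$. Let $z_i$ be $U$ with the events of $O_i$ erased, and put
$$g_0=U\bar U,\qquad g_i=z_iU\bar U\quad(i\in I).$$
Clearly, $P_i(g_i)=P_i(g_0)$.

**Claim 2.** *None of $g_0,\dots,g_n$ is a prefix of another. If $i,l\in I$ and $P_i(g_0h(w))$ is a prefix of $P_i(g_lh(w'))$, then $O_i\subseteq O_l$ and $w$ is a prefix of $w'$.*

Claim 2 is proven in Appendix B.

The *join* of deterministic automata $A_0,\dots,A_n$ over $\Lambda$ is built as follows. Take the prefix tree of $g_0,\dots,g_n$ and attach $A_i$ at the leaf $g_i$. Replace each transition of $A_i$ on a letter $x$ by a path labeled $h(x)$. Merge the paths that leave the same state along their common prefixes. The result is a deterministic automaton over $\Sigma'$ whose size is linear in the total size of the $A_i$.

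### C. The lower bound

In this subsection and in Section IV-B, we set
$$b_j=n(n-j)\ \ (j<n),\qquad b_n=1,\qquad a_j=b_j+n.$$
Let $S^1,\dots,S^C$ be filters with $S^\gamma_{n,i}=\{0\}$ for all $\gamma$ and $i$. Let $Z_i^\gamma$ be the corresponding automata. Let $Y$ be the set of vectors admitted by at least one filter, so that $y_n=0$ for all $y\in Y$.

Let $A_0$ mark the strings $\#^\gamma\tau W$ such that $W$ is a schedule read by $Z_0^\gamma$. For $i\in I$, let $A_i$ generate the prefixes of the strings $\#^\gamma\tau w$ with $w\in\mathcal L(Z_i^\gamma)$.

Obtain $H$ from the join by adding a $\sigma$-transition from each original state of $A_1,\dots,A_n$ to a new state *legal*. Obtain $G$ from $H$ by adding a $\sigma$-transition from each marked state of $A_0$ to a new state *illegal*. Both automata have $O(Cp)$ states.

By (3), the number of letters of $W(y)$ from $k_j$ to the end, including $k_j$, is
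$$t_j(y)=b_j(p^j-y_j)+R_j(y),\qquad R_j(y)=1+\sum_{i=1}^{j-1}(1+b_ip^i+ny_i).\tag{4}$$
If $0\le y_i<p^i$ for all $i<j$, then $1\le R_j(y)=O(p^{j-1})$.

**Proposition 1.** *Let $\nu\in\mathbb N^n$. If $\nu\ge t(y)$ for some $y\in Y$, then $\lambda\nu$ is intolerable. The converse holds if $\nu_j\le b_jp^j$ for all $j<n$.*

*Proof.* Let $S^\gamma$ admit $y$, and put $w=\#^\gamma\tau W(y)$. Then
$$s=g_0h(w),\qquad s_i=g_ih(w_{-t_i(y)}),\qquad d_i=\lambda t_i(y)$$
is a witness for $\lambda t(y)$, since $\rho_i(\delta_H(s_i))=0$.

Conversely, take a witness for $\lambda\nu$. Its event is $\sigma$, and $s=g_0h(w)$, where $w=\#^\gamma\tau W_n\cdots W_1$ is marked by $A_0$. We first show that, for every $j\in I$,
$$w_{-\nu_j}\in\mathcal L(A_l)\quad\text{for some }l\ge j.\tag{5}$$
This is trivial if $\nu_j\ge|w|$. Otherwise, $g_0h(w_{-\nu_j})$ is a prefix of $s_{-d_j}$. Since $\rho_j(\delta_H(s_j))$ is finite, $s_j$ is a prefix of some $g_lh(w')$ with $l\in I$ and $w'\in\mathcal L(A_l)$. Claim 2 now gives (5).

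We next show, by induction on $j=1,\dots,n-1$, that $Z_j^\gamma$ reads $W_n\cdots W_{j+1}$. By the induction hypothesis and the definition of $A_0$, all of $Z_0^\gamma,\dots,Z_{j-1}^\gamma$ read $W_n\cdots W_j$. By Claim 1 and (3),
$$|W_j|>b_jp^j\ge\nu_j.$$
Hence $w_{-\nu_j}$ contains all of $W_n\cdots W_{j+1}$, and in particular $k_{j+1}$. No $A_l$ with $l>j$ reads this letter. So (5) holds with $l=j$, which completes the induction.

Claim 1 now applies to every phase. Thus $W_n\cdots W_1=W(y)$ for some $y\in Y$. No $A_l$ with $l\ge j$ reads $k_j$, so (5) gives $\nu_j\ge t_j(y)$. ∎

**Lemma 3.** *Let $\beta=(b_1-1,\dots,b_{n-1}-1,n-1)$. For integer vectors $y,y'$ with $y_n=y_n'=0$, the following hold.*

1. *The sum $\theta=\sum_jt_j(y)$ does not depend on $y$.*
2. *If $t(y')\le t(y)+\beta$, then $y'=y$.*
3. *If $y\ne y'$, then $t(y\wedge y')\le(t(y)\vee t(y'))-\mathbf e_n$.*

*Proof.* 1) For $i<n$, the coefficient of $y_i$ in the sum is $-b_i+n(n-i)=0$.

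2) For $j<n$, the hypothesis reads
$$b_j(y_j-y_j')+n\sum_{i<j}(y_i'-y_i)\le b_j-1.$$
By induction, $y_j'\ge y_j$ for all $j<n$. For $j=n$, it reads $n\sum_{i<n}(y_i'-y_i)\le n-1$. Hence $y'=y$.

3) The function $t_j$ is nondecreasing in every variable other than $y_j$. The vector $y\wedge y'$ agrees in position $j$ with $y$ or with $y'$. Hence $t_j(y\wedge y')\le\max\{t_j(y),t_j(y')\}$. For $j=n$ the inequality is strict, since $t_n$ is strictly increasing in $y_1,\dots,y_{n-1}$. ∎

The next lemma uses only that the intolerable vectors form an upward-closed set.

**Lemma 4.** *Let $\mathcal T\subseteq\mathbb N^n$ be finite and let $i\in I$. Suppose that:*

- *(i) each $t\in\mathcal T$ has $t_i\ge1$ and is minimal among the $\nu\in\mathbb N^n$ for which $\lambda\nu$ is intolerable;*
- *(ii) $\lambda((t\vee t')-\mathbf e_i)$ is intolerable for all distinct $t,t'\in\mathcal T$.*

*Then there are at least $|\mathcal T|$ critical vectors and at least $|\mathcal T|$ maximal vectors.*

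*Proof.* By (i), a critical vector $N\le\lambda t$ satisfies $\lceil N/\lambda\rceil=t$. So distinct $t$ give distinct critical vectors. Also by (i), $\lambda(t-\mathbf e_i)$ is tolerable and lies below a maximal vector. By (ii), no maximal vector lies above two of these vectors. ∎

**Theorem 2.** *Fix an architecture satisfying Assumption 1. There is $c>0$ such that, for every sufficiently large $m$, some pair $H\sqsubseteq G$ with $|Q_H|\le m$ has at least $c\,m^{\binom n2}$ critical vectors and at least $c\,m^{\binom n2}$ maximal vectors. One of its critical vectors satisfies $N_{(j)}\ge c\,m^j$ for all $j$.*

*Proof.* Use one filter, with $S_{j,i}=[0,p-1]$ for $j<n$. Since $|Q_H|=O(p)$, we can take for $p$ a multiple of 3 that is at least a constant times $m$.

Let $Y^*$ consist of the $y$ with $y_n=0$ whose digits $y_{j,i}$, $0\le i<j<n$, all lie in $[p/3,2p/3-1]$. Then $|Y^*|=(p/3)^{\binom n2}$, and $p^j/3\le y_j<2p^j/3$ for $j<n$. By (4), for large $p$ and all $y\in Y^*$,
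$$\begin{aligned}
b_jp^j/3&\le t_j(y)\le t_j(y)+\beta_j\le b_jp^j\quad(j<n),\\
p^n&\le t_n(y)\le t_n(y)+\beta_n\le2p^n.
\end{aligned}\tag{6}$$

By Lemma 3(2), $t$ is injective. Apply Lemma 4 to $\mathcal T=t(Y^*)$ and $i=n$. Condition (i) follows from Proposition 1, (6), and Lemma 3(2). Condition (ii) follows from Proposition 1 and Lemma 3(3), since $y\wedge y'\in Y$. The last assertion follows from (6) and the equality $\lceil N/\lambda\rceil=t(y)$ in the proof of Lemma 4. ∎

**Remark 1.** The closest work on choosing delays that we know is that of Zhang, Cai, Gan, and Wonham [10], in a different, timed model. They maximize the delay of one channel after another, and they note that the outcome depends on the order of the channels. Theorems 1 and 2 measure this kind of non-uniqueness for delay coobservability.

**Remark 2.** Letting each supervisor simulate one automaton is the device of the PSPACE-hardness proofs in [4] and [11], which rest on Kozen's intersection problem [12]. Lemma 2 is in the spirit of Rackoff's induction on small coordinates [13]. The additional ingredient here is the two-speed counter, which turns the states of successive products into independent trade-offs.

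## IV. Computational Complexity

In this section, we compute all optimal vectors and study the following problem.

**Delay allocation.** Given $G$, $H$, vectors $\underline N\le\overline N$ in $\mathbb N^n$, and an integer $\Delta$, is there a tolerable $N$ with $\underline N\le N\le\overline N$ and $\sum_iN_i\ge\Delta$?

### A. Computing the optimal vectors

Fix $\sigma\in\Sigma_c$ and an ordering of the supervisors, which we write as $1,\dots,n$. Let $M_j=M_{\{1,\dots,j\}}$, and let $\operatorname{dist}_j$ be the directed distance in $M_j$. For $j\ge1$, a vertex of $M_j$ is written $(u,q)$, where $u$ is a vertex of $M_{j-1}$. Empty minima are $\infty$.

Given $N_1,\dots,N_{n-2}$, let $D_0(q)=\operatorname{dist}_0(q,B_\sigma)$ and, for $1\le j\le n-2$,
$$D_j(v)=\min\{\operatorname{dist}_j(v,(u,q))+D_{j-1}(u):\ D_{j-1}(u)\le N_j,\ \rho_j(q)\le N_j\}.$$
The last two supervisors are handled by a table that does not depend on $N$. For a vertex $u$ of $M_{n-2}$ and $r,d\in\mathbb N$, let
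$$\Phi(u,r,d)=\min\ \max\{d+\operatorname{dist}_{n-1}(v,(u,q)),\ \rho_n(q')\},$$
where the minimum is over all $q$ with $\rho_{n-1}(q)\le r$ and all reachable vertices $(v,q')$ of $M_n$.

**Lemma 5.** *Let $N\in\mathbb N^n$. If some $u$ satisfies*
$$D_{n-2}(u)\le N_{n-1},\qquad\Phi(u,N_{n-1},D_{n-2}(u))\le N_n,\tag{7}$$
*then $N$ is intolerable. Conversely, such a $u$ exists if $N$ has a witness for $\sigma$ with $d_1\le\dots\le d_n$.*

*Proof.* Unwinding the minima in (7) gives paths in $M_n,M_{n-1},\dots,M_0$. The first starts at $(q_0,\dots,q_0)$, and the last ends in $B_\sigma$. Each path starts where the preceding one ends, with the last component dropped. Component $j$ is dropped at a state with $\rho_j\le N_j$, and the remaining paths have total length at most $N_j$. Concatenating the strings along these paths gives a witness.

Conversely, let $q_j=\delta_H(s_j)$. Let $u_j$ consist of $\delta_H(s_{-d_j})$ and, for each $i<j$, the state reached by the shortest prefix of $s_i$ with projection $P_i(s_{-d_j})$. Then $(u_n,q_n)$ is reachable, $D_0(u_1)\le d_1$, and
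$$\operatorname{dist}_j(u_{j+1},(u_j,q_j))\le d_{j+1}-d_j.$$
By induction, $D_{j-1}(u_j)\le d_j$ for $j\le n-1$. Hence $u=u_{n-1}$ satisfies (7). ∎

**Algorithm 1 (Candidates).** For each $\sigma\in\Sigma_c$ and each ordering of $I$:

1. Tabulate $\Phi$.
2. For each $(N_1,\dots,N_{n-2})\in\prod_{j\le n-2}[0,L_j]$, compute $D_{n-2}$. Perform Steps 3 and 4 for each $u$ with $d=D_{n-2}(u)<\infty$.
3. Put $r^*=\max\{d,m-1\}$. Let $X=[d,r^*]$ if $N_1,\dots,N_{n-2}<m$, and $X=\{r^*\}$ otherwise.
4. For each $r\in X$ with $\Phi(u,r,d)<\infty$, add $(N_1,\dots,N_{n-2},r,\Phi(u,r,d))$, in the original indexing, to a list $\mathcal C$.

**Proposition 2.** *Every vector in $\mathcal C$ is intolerable, and every critical vector is in $\mathcal C$.*

*Proof.* The first assertion follows from Lemma 5.

Let $N$ be critical and take a witness. Call $i$ *slow* if $N_i\ge m$. For each slow $i$, increase $d_i$ to $\min\{N_i,|s|\}$ and shorten $s_i$ to match. By (1), we still have a witness. List first the other supervisors, by increasing $d_i$, and then the slow ones, by increasing $N_i$. In this ordering, $d_1\le\dots\le d_n$. Moreover, $N_j\le L_j$ for all $j$: for slow $j$ we have $N_j=N_{(j)}$, and Theorem 1 applies.

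Take $u$ as in (7), and put $r=\min\{N_{n-1},r^*\}$. If $r<r^*$, then $d\le r=N_{n-1}<m-1$, so none of $1,\dots,n-1$ is slow. Hence $r\in X$ in all cases. Also, $\Phi(u,r,d)=\Phi(u,N_{n-1},d)$, since $r$ and $N_{n-1}$ are either equal or both at least $m-1$. Thus Algorithm 1 outputs an intolerable vector below $N$. By minimality, this vector is $N$. ∎

**Theorem 3.** *For any fixed architecture, all critical and all maximal vectors can be listed, and delay allocation can be solved, in time $O(m^{\max\{n+2,\binom n2\}})$. For $n\ge4$, this is $O(m^{\binom n2})$.*

*Proof.* The graph $M_j$ has $O(m^{j+1})$ edges.

We first tabulate $\Phi$ for $r,d<m$. For each $r'<m$, compute the distances in $M_{n-1}$ from the set of all $v$ such that some $(v,q')$ with $\rho_n(q')\le r'$ is reachable. For each $(u,r,r')$, minimize the distance to $(u,q)$ over all $q$ with $\rho_{n-1}(q)\le r$, obtaining a value $x$. For each $(u,r,d)$, minimize $\max\{d+x,r'\}$ over $r'$. This takes time $O(m^{n+2})$. Other values follow in constant time: $r$ may be truncated at $m-1$, and raising $d$ beyond $m-1$ raises $\Phi$ by the same amount.

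Computing $D_j$ from $D_{j-1}$ is a shortest-path problem with edge lengths 0 and 1 and initial labels at most $L_j$. A bucket queue solves it in time $O(m^{j+1})$. Step 2 thus treats $O(m^{\binom{n-1}2})$ tuples at cost $O(m^{n-1})$ each, for a total of $O(m^{\binom n2})$. The intervals in Step 3 add $O(m^{n-2}\cdot m^{n-1}\cdot m)$ operations. Since $2n-2\le\max\{n+2,\binom n2\}$, Algorithm 1 meets the bound.

Next, for each ordering and each $x\in\prod_{j<n}([0,L_j]\cup\{\infty\})$, compute
$$F(x)=\min\{N_n:\ N\in\mathcal C,\ N_j\le x_j\text{ for all }j<n\}.$$
To do so, enter each member of $\mathcal C$ in its cell, rounding any entry above $L_j$ to $\infty$. Then take running minima along each axis. There are $O(m^{\binom n2})$ cells. By Proposition 2, $(x,N_n)$ is tolerable iff $F(x)=\infty$ or $N_n<F(x)$.

In an ordering that sorts it, a critical vector has the form $(x,F(x))$, and a maximal vector has the form $(x,F(x)-1)$, where $\infty-1=\infty$. Discard the vectors of these forms that violate the entry bounds of Theorem 1. For each remaining $N$, the tolerability of the neighbors $N\pm\mathbf e_i$ can be read from the tables. This decides in constant time whether $N$ is critical or maximal.

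Finally, delay allocation has a solution iff some maximal vector $N\ge\underline N$ satisfies $\sum_i\min\{N_i,\overline N_i\}\ge\Delta$. ∎

### B. Optimality of the exponent

Under Assumption 1 and for $n\ge4$, Theorem 2 shows that the listing time is optimal in the worst case. Delay allocation has a one-bit answer, so it needs a separate argument.

SETH [14] states that, for every $\epsilon>0$, there is $k$ such that satisfiability of $k$-CNF formulas in $V$ variables cannot be decided in time $O(2^{(1-\epsilon)V})$. We use the standard technique of splitting the variables into groups [15].

**Theorem 4.** *Fix an architecture with $n\ge3$ that satisfies Assumption 1. If SETH holds, delay allocation for this architecture cannot be solved in time $O(m^{\binom n2-\epsilon})$ for any $\epsilon>0$.*

*Proof.* Let $\varphi$ be a CNF formula with $V$ variables and $C$ clauses. Put $E=\binom n2$, $\eta=\lceil V/E\rceil$, and $p=3\cdot2^\eta$. We may assume that $V$, and hence $p$, is large.

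Split the variables into $E$ groups of size at most $\eta$, indexed by the pairs $(j,i)$ with $0\le i<j<n$. A vector $y$ encodes the assignment in which group $(j,i)$ is read from the $\eta$ lowest bits of the digit $y_{j,i}$. Every assignment is encoded by a member of the set $Y^*$ in the proof of Theorem 2.

For $j<n$, let $S^\gamma_{j,i}$ be the set of digits whose assignment to group $(j,i)$ makes no literal of clause $\gamma$ true. Let $S^\gamma_{n,i}=\{0\}$. Then $Y$ consists of the vectors that encode an assignment falsifying $\varphi$. Build $G$ and $H$ as in Section III-C, and set
$$\underline N_j=\lambda b_jp^j/3,\qquad\overline N_j=\lambda b_jp^j\qquad(j<n),$$
$$\underline N_n=0,\qquad\overline N_n=2\lambda p^n,\qquad\Delta=\lambda\Big(\theta+\sum_j\beta_j\Big).$$
We show that $\varphi$ is satisfiable iff this instance has a solution.

($\Rightarrow$) Let $y\in Y^*$ encode a satisfying assignment, and put $N=\lambda(t(y)+\beta)$. By (6), $N$ lies in the given ranges. Its entries sum to $\Delta$. Since $y\notin Y$, Lemma 3(2) and Proposition 1 show that $N$ is tolerable.

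($\Leftarrow$) Suppose that $\varphi$ is unsatisfiable. Let $N$ lie in the given ranges with $\sum_jN_j\ge\Delta$, and put $\nu=\lfloor N/\lambda\rfloor$. Then
$$\sum_j\nu_j\ge\Delta/\lambda-n+1=\theta+\sum_{j<n}(b_j-1).\tag{8}$$
Put $y_n=0$, and choose integers $y_1,\dots,y_{n-1}$ successively so that
$$t_j(y)\le\nu_j\le t_j(y)+b_j-1.\tag{9}$$

If $0\le y_i<p^i$ for all $i<j$, then $1\le R_j(y)=O(p^{j-1})$. Since $b_jp^j/3\le\nu_j\le b_jp^j$, (4) and (9) give $0<b_j(p^j-y_j)<b_jp^j$ for large $p$. By induction, $0\le y_j<p^j$ for all $j$. So $y$ encodes an assignment, and $y\in Y$. Subtracting the upper bounds in (9) from (8) gives $\nu_n\ge t_n(y)$. Hence $N\ge\lambda t(y)$, and $N$ is intolerable.

The instance has $m=O(C\,2^{V/E})$ states and is built in time $2^{V/E}\operatorname{poly}(V+C)$. We may assume $\epsilon\le1$. An $O(m^{E-\epsilon})$ algorithm would then decide $\varphi$ in time $2^{(1-\epsilon/E)V}\operatorname{poly}(V+C)$, which contradicts SETH. ∎

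**Remark 3.** All delays in these instances are $O(m^n)$. The verifiers of [9] therefore test any one candidate vector in time $O(m^{3n+1})$. The quadratic exponent comes from the choice among the vectors.

## V. Application in Vehicle Access Control

In this section, a small example shows why the whole set of maximal vectors matters.

A gate can be opened (event $\sigma$) once a vehicle stands in front of it, and either of two supervisors can keep it closed. A regular vehicle arrives unobserved (event $\omega$) and must be let through. An oversized vehicle must be stopped. On its way, it triggers detector $\alpha$, seen only by supervisor 1, and detector $\beta$, seen only by supervisor 2. Its other movements $\tau$ are unobservable.

There are two approach lanes, which produce the strings $\alpha\tau\tau\beta\tau$ and $\beta\tau\alpha\tau$. The language $\mathcal L(H)$ consists of the prefixes of these two strings and of $\omega\sigma$. The plant also allows $\sigma$ after each lane string.

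A supervisor is confused exactly when its detector event may still be undelivered. On the first lane, both are confused iff $N\ge(5,2)$. On the second lane, both are confused iff $N\ge(2,4)$. These are the critical vectors, and the maximal vectors are
$$(1,\infty),\qquad(4,3),\qquad(\infty,1).$$

Suppose that each channel can be built with any delay bound in $[1,5]$. Starting from $(1,1)$ and relaxing one channel as far as possible before the other gives $(5,1)$ or $(1,5)$. Both have total delay 6. The optimum is $(4,3)$, which neither order finds.

## VI. Decentralized Networked Fault Diagnosis

In this section, we count the optimal delay vectors for diagnosis. The indices in $I$ now denote diagnosing agents, and $m=|Q|$.

### A. Delay $K$-codiagnosability

Let $\mathcal L(G)$ be live, that is, let each of its strings have a proper extension in it. The fault events are partitioned into types. For a type $F$, let $\Psi_F$ be the set of strings in $\mathcal L(G)$ that end with a fault of type $F$. Let $\mathcal L_F$ be the set of those that contain no such fault.

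**Definition 3** ([9]). $\mathcal L(G)$ is *delay $K$-codiagnosable* w.r.t. $N\in\mathbb N^n$ if the following holds. For every type $F$, every $s\in\Psi_F$, and every $sv\in\mathcal L(G)$ with $|v|\ge K$, there is $i\in I$ such that $\Theta_i^{N_i}(sv)\cap\Theta_i^{N_i}(u)=\emptyset$ for all $u\in\mathcal L_F$.

For given $G$ and $K$, tolerable, critical, and maximal vectors are defined as in Definition 2, with Definition 3 in place of Definition 1.

**Remark 4.** Cassez [11] studied the least admissible $K$ in the absence of observation delays. Wang, Baldi, Yu, and Yin [16] verify a related property for given delays between the agents. The transformation in [9] reduces Definition 3 to Definition 1, but it multiplies the number of states by a factor that grows with $K$. The bound below does not depend on $K$.

**Lemma 6.** *$N\in\mathbb N^n$ is intolerable iff there are a type $F$, a string $s\in\Psi_F$, and $sv\in\mathcal L(G)$ with $|v|=K$ such that*
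$$P_i(sv^{[K-N_i]})\in P_i(\mathcal L_F)\quad\text{for all }i\text{ with }N_i\le K.\tag{10}$$

*Proof.* The language $P_i(\mathcal L_F)$ is prefix-closed. So agent $i$ fails at $sv$ iff $P_i((sv)_{-N_i})\in P_i(\mathcal L_F)$. If all agents fail, truncating $v$ to length $K$ gives (10).

Conversely, assume (10). Truncate $sv$ exactly $K$ events after its first fault of type $F$. The agents with $N_i\le K$ fail there by prefix-closure. The other agents fail because deleting more than $K$ events leaves a string in $\mathcal L_F$. ∎

All entries greater than $K$ are thus equivalent. Hence critical vectors have entries at most $K+1$, and the finite entries of maximal vectors are at most $K$.

### B. Number of optimal delay vectors

In Lemma 2 we removed cycles. Here we repeat them.

**Lemma 7.** *Let $N\in\mathbb N^n$ be intolerable and let $\emptyset\ne J\subsetneq I$. Put $\mu=\max_{i\in J}N_i$ and $\kappa=\min(\{K\}\cup\{N_i:i\notin J\})$. If $\kappa-\mu\ge m^{|J|+1}$, then $N$ remains intolerable when its entries in $J$ are replaced by $0$.*

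*Proof.* Take $F,s,v$ as in Lemma 6. For $i\in J$, take $u_i\in\mathcal L_F$ with $P_i(u_i)=P_i(sv^{[K-N_i]})$. For $r\in[K-\kappa,K-\mu]$, let $u_{i,r}$ be the shortest prefix of $u_i$ with projection $P_i(sv^{[r]})$.

There are more than $m^{|J|+1}$ values of $r$. So the tuple of states reached by $sv^{[r]}$ and $(u_{i,r})_{i\in J}$ is the same for two values $r<r'$. Write $v^{[r']}=v^{[r]}x$ and $u_{i,r'}=u_{i,r}x_i$. Then $sv^{[r]}x^K\in\mathcal L(G)$ and $u_{i,r}x_i^K\in\mathcal L_F$, and these strings have the same image under $P_i$.

Replace $v$ by the first $K$ events of $v^{[r]}x^K$. Now (10) holds for $i\in J$ with delay $0$. For $i\notin J$ with $N_i\le K$, it is unchanged, because $K-N_i\le r$. ∎

**Assumption 2.** There is one fault event $f$, and no agent observes it. The sets $\Sigma_{o,i}$ are pairwise incomparable under inclusion, and each has at least two elements.

**Theorem 5.** *For every live $m$-state plant and every $K$, the numbers of critical and of maximal vectors are each at most*
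$$(n+1)!\prod_{j=2}^n(m^j+1)=O\big(m^{\binom{n+1}2-1}\big).$$
*For every fixed architecture satisfying Assumption 2, there is $c>0$ such that, for every sufficiently large $m$, both numbers are at least $c\,m^{\binom{n+1}2-1}$ for some live plant with at most $m$ states and some $K=O(m^n)$.*

*Proof.* We first prove the upper bound. Sort the entries, so that $N_1\le\dots\le N_n$, and let $J=\{1,\dots,j\}$ with $j<n$. We show that $N_{j+1}-N_j\le m^{j+1}$ in the following two cases.

- *$N$ is critical and $N_j>0$.* Since $N_{j+1}\le K+1$, a larger gap would let Lemma 7 produce a smaller intolerable vector.
- *$N$ is maximal and $N_{j+1}$ is finite.* The vector $N+\mathbf e_j$, with $\infty$ replaced by $K+1$, is intolerable. Since $N_{j+1}\le K$, a larger gap would let Lemma 7 produce from it an intolerable vector below $N$.

Record the sorting permutation, the number of zero entries (for critical vectors) or infinite entries (for maximal vectors), and the gaps between consecutive remaining entries. Two vectors with the same record are comparable, and hence equal. Counting the records gives the bound.

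For the lower bound, we use Section III-B with $\Sigma'=\Sigma\setminus\{f\}$, $O_i=\Sigma_{o,i}$, $a_j=1$, and $b_j=2$. The sets $O_i$ are distinct and proper, so Claim 2 applies. Take one filter, with $S_{1,0}=\{0\}$ and all other sets equal to $[0,p-1]$. It admits $p^{2+\dots+n}$ vectors.

Let $A_i=Z_i$ for $i\in I$. Let $A_0$ generate the prefixes of the strings $W\tau^r$, $r\ge0$, such that $W$ is a schedule read by $Z_0$. Let $G$ be the join, with $fg_0$ in place of $g_0$. It is live and has $O(p)$ states, so we can take $p$ proportional to $m$. Put
$$\hat K=\sum_{j=1}^n(1+2p^j),\qquad K=|g_0|+\lambda\hat K.$$

Let $\nu\in[0,\hat K]^n$. By Lemma 6, Claim 2, and incomparability, $\lambda\nu$ is intolerable iff there is $w\in\mathcal L(A_0)$ of length $\hat K$ such that each $Z_i$, $i\in I$, reads the first $\hat K-\nu_i$ letters of $w$.

By (3), the number of letters of $W(y)$ before $k_j$ is
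$$\pi_j(y)=y_j+\sum_{i>j}(1+2p^i-y_i).$$

**Claim 3.** *Let $y$ be admitted, and let $W'$ be a schedule read by $Z_0$. If each $Z_i$, $i\in I$, reads the first $\pi_i(y)$ letters of $W'\tau\tau\cdots$, then $W'=W(y)$.*

Claim 3 is proven in Appendix C. Put $\hat t_j(y)=\hat K-\pi_j(y)\ge1$. The map $\hat t$ is triangular with nonzero diagonal, and hence injective. Padding $W(y)$ with $\tau$ shows that $\lambda\hat t(y)$ is intolerable.

Suppose that $\nu\le\hat t(y)$ and $\lambda\nu$ is intolerable. By Claim 3, the corresponding $w$ is $W(y)$ padded with $\tau$. Since $Z_i$ reads only $\pi_i(y)$ of its letters, $\nu=\hat t(y)$. This is condition (i) of Lemma 4.

Each $\hat t_j$ is nondecreasing in every variable other than $y_j$, and $\hat t_1$ is strictly increasing in $y_2,\dots,y_n$. As in Lemma 3(3), distinct admitted $y,y'$ satisfy
$$\hat t(y\wedge y')\le(\hat t(y)\vee\hat t(y'))-\mathbf e_1.$$
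Since $y\wedge y'$ is admitted, condition (ii) holds with $i=1$. Lemma 4 gives $p^{\binom{n+1}2-1}$ vectors of each kind. ∎

**Remark 5.** The two exponents have a common origin: phase $j$ offers $p^j$ choices. Control measures time backward from a decision, and the first phase gives no trade-off. Diagnosis measures time forward from a fault, and the last phase gives none. This leaves $1+\dots+(n-1)$ and $2+\dots+n$, respectively.

## VII. Conclusion

We have studied the set of delay vectors that a decentralized DES can tolerate. For a fixed architecture satisfying Assumption 1, the worst-case number of Pareto-optimal vectors for delay coobservability has order exactly $m^{n(n-1)/2}$. For $n\ge4$, they can be listed within the same bound, and under SETH its exponent cannot be lowered for delay allocation. For delay $K$-codiagnosability under Assumption 2, the worst case over plants and $K$ has order exactly $m^{n(n+1)/2-1}$.

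We have not determined the orders for the remaining architectures, the optimal running time for $n\le3$, or the complexity of delay allocation for diagnosis.

## Appendix

### A. Proof of Claim 1

Regard the states of $Z_0,\dots,Z_{j-1}$ as the base-$p$ digits of a number, with $Z_0$ least significant. The letters $\tau$ and $k_j$ do not change this number.

For $l<j$, all $j$ automata can execute $c_l$ iff digits $0,\dots,l-1$ equal $p-1$ and digit $l$ does not. The number then increases by one. They can all execute $c_j$ iff every digit equals $p-1$. Hence exactly one of $c_0,\dots,c_j$ is possible at each value. The value before the $r$th tick is $r-1$, so $c_j$ occurs exactly at tick $p^j$.

Finally, all the automata can execute $k_j$ after $y_j$ ticks iff digit $i$ of $y_j$ lies in $S_{j,i}$ for every $i<j$. ∎

### B. Proof of Claim 2

We use the following observation. Let $x$ be a string that contains two different events and two equal adjacent events. Let $z$ repeat no event. If $x$ is a prefix of $zx$, then $z=\varepsilon$. Otherwise $x$ would be a prefix of $zzz\cdots$. Its equal adjacent events would force $|z|=1$, and $x$ could not contain two different events.

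Put $z_0=\varepsilon$. If $g_i$ is a prefix of $g_l$, then $z_l=z_iz$ for some $z$, and $U\bar U$ is a prefix of $zU\bar U$. By the observation, $z_i=z_l$. The sets $O_1,\dots,O_n$ are distinct and proper, so $i=l$.

For the second assertion, put $x=P_i(U\bar U)$ and $z=P_i(z_l)$. The hypothesis makes $x$ a prefix of $zx$. Since $|O_i|\ge2$, the observation gives $z=\varepsilon$, that is, $O_i\subseteq O_l$. Thus $P_i(h(w))$ is a prefix of $P_i(h(w'))$.

The strings $P_i(U)$ and $P_i(\bar U)$ are different and have equal length. So $P_i\circ h$ maps the letters of $\Lambda$ to distinct strings of equal length. Therefore, $w$ is a prefix of $w'$. ∎

### C. Proof of Claim 3

Write $W'=W_n'\cdots W_1'$. Let $T_j$ and $T_j'$ be the numbers of letters before phase $j$ in $W(y)$ and $W'$, respectively. Then $T_n=T_n'=0$ and $\pi_j(y)=T_j+y_j$.

Let $j\ge2$, and assume that $T_j'\le T_j$. Let $y_j'$ be the number of ticks before $k_j$ in $W_j'$. Since $Z_j$ cannot read $k_j$, we have $T_j'+y_j'\ge T_j+y_j$. Hence $y_j'\ge y_j$. Consequently, each of the first $p^j$ ticks of $W_j'$, as far as they exist, ends at a position at most
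$$T_j'+1+2p^j-y_j\le T_{j-1}.$$

All of $Z_0,\dots,Z_{j-1}$ read the first $T_{j-1}$ letters of $W'\tau\tau\cdots$, since $\pi_i(y)\ge T_{j-1}$ for $1\le i<j$. They start $W_j'$ in state $0$. By Claim 1, this phase ends exactly at its $p^j$th tick, and $W_j'=W_j(y_j')$. Therefore,
$$T_{j-1}'=T_j'+1+2p^j-y_j'\le T_{j-1},$$
with equality only if $T_j'=T_j$ and $y_j'=y_j$.

By downward induction, $T_1'\le T_1$. Since $Z_0$ reads $W'$, Claim 1 gives $W_1'=W_1(0)$, which begins with $k_1$. The automaton $Z_1$ cannot read $k_1$, so $T_1'\ge\pi_1(y)=T_1$. Equality thus holds at every step, and $W'=W(y)$. ∎
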